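# A short proof of state-space fading memory for time-invariant, globally δISS systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bainier, Chaillet, Sepulchre and Franci showed that, for time-invariant systems with equibounded inputs, global incremental input-to-state stability (δISS) implies state-space fading memory (FM) on every compact set of initial conditions. Their proof goes through a converse Lyapunov theorem. This note obtains the result by applying the δISS inequality on a single time window, which gives an explicit memory kernel and an explicit gain. A second short argument removes both the compactness and the equiboundedness assumptions: global δISS is equivalent to global input-to-state FM, which those authors left open. Throughout, the input set is closed under left shifts. This holds in the setting of the original proof, and a counterexample shows that it cannot be omitted.

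**Index Terms.** Fading Memory, Incremental Input-to-State Stability, Incremental Input-to-Output Stability

## I. Introduction

### A. Fading memory and incremental stability

A system has fading memory (FM), in the sense of Boyd and Chua [1], when two inputs that were close in the recent past produce close outputs now. Bainier, Chaillet, Sepulchre and Franci [2] turned this idea into an inequality for state-space models. It has the form of incremental input-to-state stability (δISS) [3], except that a *memory kernel* discounts each input mismatch according to its age.

Their main result, Theorem 4 of [2], states that a time-invariant, globally δISS system with equibounded inputs satisfies this discounted inequality on every compact set of initial conditions. Their representation theorem and their application to memristive devices both rest on it.

The proof in [2] first obtains an equilibrium from [4] and a smooth Lyapunov function from the converse theorem of [3]. It rescales this function to get exponential decay, and derives a dissipation inequality from a continuity lemma for parametric maxima. It then applies Grönwall's inequality and converts the exponential discount into a kernel. We show that all of these steps can be dispensed with.

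### B. Context of the study

To our knowledge, the argument of [2] is the only available proof of the state-space statement. According to [2], an unpublished note by Kim [5] derives operator-theoretic FM from δISS for equibounded inputs. We have not seen that note and cannot compare methods. More recently, Álvarez-López, Ortega and Rossmannek [6] derived operator-theoretic FM, by compactness, from the existence of unique and uniformly bounded past solutions. Their Remark 3.2 points out that this conclusion is weaker than state-space FM.

The closest earlier arguments concern *approximately finite memory*. Park and Sandberg [7] related this property to FM, and Hanson and Raginsky made the relation quantitative in discrete time (Section 3.1 of [8]). The idea of isolating a recent window, on which the kernel is bounded below, comes from this line of work. It is also known that operator-theoretic FM does not depend on the kernel when the inputs are equibounded [7], [9], [10].

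In control theory, restarting a stability estimate at a later time is the usual way to show that converging inputs give converging states [3], [11]. Explicitly discounted estimates were obtained for input-to-state stability in [12], [13], and for discrete-time incremental detectability in [14], [15].

Our global result uses the telescoping device known in numerical analysis as Lady Windermere's fan [16]. Hanson and Raginsky bound the state mismatch of incrementally stable discrete-time systems by a sum of this kind (Section 4.1 of [8]). Their sum has one term per time step, and they exploit it under summability, Lipschitz and boundedness assumptions. Here the time blocks are adapted to the decay rate of the system, so that δISS alone makes the sum converge.

### C. Contributions

Section II fixes the notation, and Section III gives the definitions and the standing assumption that the input set is closed under left shifts.

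Section IV-A contains the short proof of Theorem 4 of [2]. Section IV-B observes that the same proof works for every positive kernel. It also covers outputs $y=g(x)$ under global incremental input-to-output stability (δIOS), provided the trajectories stay in a bounded set.

Section V shows that global δISS is equivalent to global input-to-state FM, answering the question at the end of the appendix of [2]. The Appendix shows that the shift assumption, and the boundedness assumption of the δIOS result, cannot be dropped. No proof below relies on a cited result.

## II. Notations

We write $\mathcal K$ for the continuous, strictly increasing functions $\alpha:[0,+\infty)\to[0,+\infty)$ with $\alpha(0)=0$, and $\mathcal K_\infty$ for the unbounded ones. We write $\mathcal{KL}$ for the continuous functions $\beta(r,t)$ that are of class $\mathcal K$ in $r$, nonincreasing in $t$, and tend to $0$ as $t\to+\infty$. A set of signals is *equibounded* if one constant bounds all of them.

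A *memory kernel* is a continuous, nonincreasing function $w:[0,+\infty)\to[0,1]$ that tends to $0$ at infinity. For a signal $v$, set

$$
\|v\|_{[s,t]}\triangleq\operatorname*{ess\,sup}_{\tau\in[s,t]}\|v(\tau)\|,\qquad
\|v\|_{w,t}\triangleq\operatorname*{ess\,sup}_{\tau\in[0,t]}w(t-\tau)\|v(\tau)\|,
$$

with the value $0$ on an interval of zero length. For two trajectories labelled $a$ and $b$, we write $\Delta x\triangleq x_a-x_b$, and likewise $\Delta u$ and $\Delta y$.

## III. δISS and FM for state-space models

### A. Definitions

Consider

$$
\dot x(t)=f(x(t),u(t)),\tag{1}
$$

with $x(t)\in\mathbb R^{n_x}$ and $u\in\mathcal U^+\subseteq L_\infty([0,+\infty),\mathbb R^{n_u})$. As in [2], each initial condition and each input determine a unique solution on $[0,+\infty)$. The following is assumed throughout, except in Counterexample 1.

**Assumption 1.** If $u\in\mathcal U^+$ and $s\ge0$, then $u(\cdot+s)\in\mathcal U^+$.

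*Remark 1.* This assumption is implicit in Theorem 4 of [2]. Its proof uses δISS for all measurable inputs with values in a closed ball, and that input set satisfies Assumption 1. Once FM is known for such a set, it holds for every subset of it, shift-invariant or not. If δISS were assumed only on an arbitrary equibounded set of inputs, the statement would be false (Counterexample 1).

**Definition 1 (Global δISS [3]).** The system (1) is globally δISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for all $x_a(0),x_b(0)\in\mathbb R^{n_x}$, $u_a,u_b\in\mathcal U^+$ and $t\ge0$,

$$
\|\Delta x(t)\|\le\beta(\|\Delta x(0)\|,t)+\gamma(\|\Delta u\|_{[0,t]}).\tag{2}
$$

**Definition 2 (Input-to-state FM [2]).** The system (1) has input-to-state FM on $\mathcal X_0\subseteq\mathbb R^{n_x}$ if there are $\tilde\beta\in\mathcal{KL}$, $\tilde\gamma\in\mathcal K_\infty$ and a memory kernel $w$ such that, for all $x_a(0),x_b(0)\in\mathcal X_0$, $u_a,u_b\in\mathcal U^+$ and $t\ge0$,

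$$
\|\Delta x(t)\|\le\tilde\beta(\|\Delta x(0)\|,t)+\tilde\gamma(\|\Delta u\|_{w,t}).\tag{3}
$$

For an output $y=g(x)$, replacing the left-hand sides of (2) and (3) by $\|\Delta y(t)\|$ defines *global δIOS* and *FM*, respectively.

### B. Two immediate consequences

First, (1) is time-invariant and shifted inputs are admissible, so (2) may be started at any time $s\ge0$. Any two solutions on $[s,t]$ of a globally δISS system, driven by inputs in $\mathcal U^+$, therefore satisfy

$$
\|\Delta x(t)\|\le\beta(\|\Delta x(s)\|,t-s)+\gamma(\|\Delta u\|_{[s,t]}).\tag{4}
$$

Second, a memory kernel is nonincreasing. Hence, if $0\le s\le t\le s+T$ and $w(T)>0$,

$$
\|\Delta u\|_{[s,t]}\le\|\Delta u\|_{w,t}\,/\,w(T).\tag{5}
$$

## IV. Semi-global FM from a single window

### A. The main theorem

**Theorem 1 (Compact $\mathcal X_0$, equibounded $\mathcal U^+$: δISS ⇒ FM; Theorem 4 of [2]).** Suppose that (1) is globally δISS and that $\mathcal U^+$ is equibounded and satisfies Assumption 1. Then (1) has input-to-state FM on every compact set $\mathcal X_0$. One can take $\tilde\beta=\beta$ and $w(\tau)=1/(1+\tau)$.

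*Proof.* Let $M>0$ bound the diameter of $\mathcal X_0$ and all input mismatches. By (2), any two trajectories starting in $\mathcal X_0$ stay within distance $D\triangleq\beta(M,0)+\gamma(M)$ of each other.

Fix two such trajectories and a time $t\ge0$, and let $r\triangleq\|\Delta u\|_{w,t}$. For $T>0$, apply (4) and (5) with $s=\max(t-T,0)$. The $\beta$-term of (4) equals $\beta(\|\Delta x(0)\|,t)$ if $s=0$, and is at most $\beta(D,T)$ otherwise. In both cases,

$$
\|\Delta x(t)\|\le\beta(\|\Delta x(0)\|,t)+\beta(D,T)+\gamma\big((1+T)\,r\big).\tag{6}
$$

Take $T=1/\sqrt r$ if $r>0$, and let $T\to+\infty$ if $r=0$. This gives (3) with $\tilde\gamma(0)\triangleq0$ and

$$
\tilde\gamma(r)\triangleq\beta\big(D,1/\sqrt r\big)+\gamma\big(r+\sqrt r\big),\qquad r>0.
$$

The first term is continuous, nondecreasing, and tends to $0$ as $r\to0$. The second is of class $\mathcal K_\infty$. Hence $\tilde\gamma\in\mathcal K_\infty$. ∎

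*Remark 2.* Compactness and equiboundedness serve only to provide the constant $D$. No regularity of $f$ is used beyond existence and uniqueness of solutions.

### B. Other kernels and outputs

**Proposition 1 (Bounded trajectories: δIOS ⇒ FM).** Under Assumption 1, let (1) with output $y=g(x)$ be globally δIOS. Suppose that all trajectories starting in $\mathcal X_0$, with inputs in $\mathcal U^+$, remain in one bounded set. Then the system has FM on $\mathcal X_0$ for every memory kernel $w>0$.

*Proof.* Let $D>0$ bound the diameter of that set. Inequality (4) now holds with $\|\Delta y(t)\|$ on the left. With $r\triangleq\|\Delta u\|_{w,t}$, the derivation of (6) gives, for all $T>0$,

$$
\|\Delta y(t)\|\le\beta(\|\Delta x(0)\|,t)+\beta(D,T)+\gamma\big(r/w(T)\big).
$$

The map $T\mapsto w(T)/T$ is a decreasing homeomorphism of $(0,+\infty)$. Let $\theta$ be its inverse. Take $T=\theta(r)$ if $r>0$, and let $T\to+\infty$ if $r=0$. The resulting gain is

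$$
\tilde\gamma(r)=\beta(D,\theta(r))+\gamma(1/\theta(r)),\qquad\tilde\gamma(0)=0,
$$

which is of class $\mathcal K_\infty$ for the same reasons as before. ∎

*Remark 3.* With $y=x$, this shows that Theorem 1 holds for every positive kernel, including the one constructed in [2] and every decaying exponential. In this setting, a kernel says nothing about the rate of forgetting unless the gain is also specified.

## V. Global FM from a telescoping sum

When initial conditions and inputs range over unbounded sets, the constant $D$ is no longer available. We instead replace one input by the other, one time block at a time.

**Theorem 2 (Global δISS ⇔ global input-to-state FM).** Under Assumption 1, the system (1) is globally δISS if and only if it has input-to-state FM on $\mathbb R^{n_x}$. The inputs need not be equibounded, and one can take $\tilde\beta=\beta$.

*Proof.* Since $w\le1$, FM on $\mathbb R^{n_x}$ implies global δISS. Conversely, assume (2). Choose $0=T_0<T_1<\cdots$, tending to $+\infty$, such that

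$$
\beta\big(\gamma(k^2),T_{k-1}\big)\le2^{-k}\qquad\text{for all }k\ge2.
$$

Let $w$ be the piecewise affine memory kernel with $w(0)=1$ and $w(T_k)=1/k$ for $k\ge1$, and let

$$
\tilde\gamma(r)\triangleq r+\sum_{k\ge1}\beta\big(\gamma(kr),T_{k-1}\big).
$$

For $r\in[0,R]$, each term with $k\ge\max(2,R)$ is at most $2^{-k}$. This series of class-$\mathcal K$ functions thus converges locally uniformly, and $\tilde\gamma\in\mathcal K_\infty$.

At $t=0$, (3) follows from (2). Fix two trajectories and a time $t>0$, and let $r\triangleq\|\Delta u\|_{w,t}$. Let $N$ satisfy $T_{N-1}<t\le T_N$, and set $t_k\triangleq\max(t-T_k,0)$ for $0\le k\le N$. Let $z_k$ be the solution on $[t_k,t]$ with input $u_a$ and initial value $z_k(t_k)=x_b(t_k)$.

Let $1\le k\le N$. The solutions $z_k$ and $x_b$ agree at time $t_k$. By (5), their inputs differ by at most $kr$ almost everywhere on $[t_k,t]$. Applying (4) on $[t_k,t_{k-1}]$ gives

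$$
\|z_k(t_{k-1})-z_{k-1}(t_{k-1})\|=\|z_k(t_{k-1})-x_b(t_{k-1})\|\le\gamma(kr).
$$

On $[t_{k-1},t]$, an interval of length $T_{k-1}$, the solutions $z_k$ and $z_{k-1}$ have the same input. Applying (4) there gives

$$
\|z_k(t)-z_{k-1}(t)\|\le\beta\big(\gamma(kr),T_{k-1}\big).
$$

Finally, $z_0(t)=x_b(t)$, while $z_N$ starts from $x_b(0)$ and has the same input as $x_a$. Therefore

$$
\begin{aligned}
\|\Delta x(t)\|&\le\|x_a(t)-z_N(t)\|+\sum_{k=1}^N\|z_k(t)-z_{k-1}(t)\|\\
&\le\beta(\|\Delta x(0)\|,t)+\tilde\gamma(r).\qquad∎
\end{aligned}
$$

*Remark 4.* Theorem 2 gives a second, independent proof of Theorem 4 of [2], with one kernel and one gain for all initial conditions. It is consistent with the three counterexamples in the appendix of [2]. These involve an input delay, a time-varying coefficient and a restricted set of initial conditions, so (4) is not available for them.

## VI. Conclusion & perspectives

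For a time-invariant system whose input set is closed under left shifts, the global δISS inequality can be restarted at any time, and this is enough to produce a memory kernel. One restart proves the semi-global theorem of [2], and a telescoping sum of restarts proves the global equivalence. In this setting, every sufficient condition for global δISS is therefore also one for global input-to-state FM.

We have not tried to optimize the gains, and the best trade-off between kernel and gain remains to be determined. It would also be useful to know what can replace bounded trajectories in Proposition 1.

## References

[1] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, no. 11, pp. 1150–1161, 1985.

[2] G. Bainier, A. Chaillet, R. Sepulchre, and A. Franci, "State-space fading memory," arXiv:2603.23814, 2026.

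[3] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Trans. Autom. Control*, vol. 47, no. 3, pp. 410–421, 2002.

[4] R. Kato, D. Astolfi, V. Andrieu, and L. Praly, "Incremental global asymptotic stability equals incremental global exponential stability—but at equilibria," *IFAC-PapersOnLine*, vol. 59, no. 19, pp. 424–429, 2025.

[5] S.-J. Kim, "A note on the connection between incremental input-to-state stability and fading memory in nonlinear systems," unpublished, 2007, as cited in [2].

[6] A. Álvarez-López, J.-P. Ortega, and F. Rossmannek, "Echo states, synchronization, and universality for continuous-time recurrent neural networks," arXiv:2612.30242, 2026.

[7] J. Park and I. W. Sandberg, "Criteria for the approximation of nonlinear systems," *IEEE Trans. Circuits Syst. I*, vol. 39, no. 8, pp. 673–676, 1992.

[8] J. Hanson and M. Raginsky, "Universal approximation of input-output maps by temporal convolutional nets," in *Advances in Neural Information Processing Systems*, 2019, arXiv:1906.09211.

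[9] I. W. Sandberg, "Notes on fading-memory conditions," *Circuits Syst. Signal Process.*, vol. 22, no. 1, pp. 43–55, 2003.

[10] L. Grigoryeva and J.-P. Ortega, "Echo state networks are universal," *Neural Networks*, vol. 108, pp. 495–508, 2018.

[11] E. D. Sontag, "Input to state stability: Basic concepts and results," in *Nonlinear and Optimal Control Theory*. Springer, 2008, pp. 163–220.

[12] L. Praly and Y. Wang, "Stabilization in spite of matched unmodeled dynamics and an equivalent definition of input-to-state stability," *Math. Control Signals Syst.*, vol. 9, no. 1, pp. 1–33, 1996.

[13] L. Grüne, "Input-to-state dynamical stability and its Lyapunov function characterization," *IEEE Trans. Autom. Control*, vol. 47, no. 9, pp. 1499–1504, 2002.

[14] D. A. Allan, J. B. Rawlings, and A. R. Teel, "Nonlinear detectability and incremental input/output-to-state stability," *SIAM J. Control Optim.*, vol. 59, no. 4, pp. 3017–3039, 2021.

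[15] S. Knüfer and M. A. Müller, "Time-discounted incremental input/output-to-state stability," arXiv:2004.14836, 2020.

[16] E. Hairer, S. P. Nørsett, and G. Wanner, *Solving Ordinary Differential Equations I: Nonstiff Problems*, 2nd ed. Springer, 1993.

## Appendix

### A. Two assumptions that cannot be dropped

Both examples adapt the averaging system in Counterexample 2 of [2]. Unlike the argument given there, they use only equibounded inputs.

**Counterexample 1 (Without Assumption 1: δISS ⇏ FM).** Consider $\dot x=u_1(u_2-x)$, where $\mathcal U^+$ consists of the inputs with $u_1(t)=1/(1+t)$ and $|u_2|\le1$. This system satisfies (2) for all initial conditions, but does not have input-to-state FM on $\{0\}$.

*Proof.* Integration gives

$$
\Delta x(t)=\frac1{1+t}\Big(\Delta x(0)+\int_0^t\Delta u_2(s)\,ds\Big),
$$

so (2) holds with $\beta(r,t)=r/(1+t)$ and $\gamma(r)=r$. Start both trajectories at $0$, with $u_2$ equal to the indicator function of $[0,T]$ for the first and to $0$ for the second. As $T\to+\infty$, we have $\Delta x(2T)=T/(1+2T)\to1/2$. For every memory kernel, however, $\|\Delta u\|_{w,2T}\le w(T)\to0$. This contradicts (3). ∎

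**Counterexample 2 (Unbounded trajectories: δIOS ⇏ FM).** Let $q(\xi)\triangleq1+\ln(1+e^\xi)$ and $\mathcal U^+=L_\infty([0,+\infty),[-1,1])$. The system

$$
\dot x_1=u,\qquad\dot x_2=1+e^{-x_2},\qquad y=\arctan\big(x_1/q(x_2)\big)
$$

satisfies Assumption 1 and is globally δIOS, but does not have FM on $\{0\}$.

*Proof.* We have $q'(\xi)=1/(1+e^{-\xi})$. Thus $q$ is a $1$-Lipschitz diffeomorphism from $\mathbb R$ onto $(1,+\infty)$, and $q(x_2(t))=q(x_2(0))+t$. In particular, solutions exist for all $t\ge0$.

At time $t$, the point $(x_1,q(x_2))$ lies in the half-plane $\{(p_1,p_2):p_2\ge1+t\}$. On this convex set, the gradient of $\arctan(p_1/p_2)$ has Euclidean norm $(p_1^2+p_2^2)^{-1/2}\le1/(1+t)$. Hence

$$
|\Delta y(t)|\le\frac{\|\Delta x(0)\|+t\,\|\Delta u\|_{[0,t]}}{1+t}\le\frac{\|\Delta x(0)\|}{1+t}+\|\Delta u\|_{[0,t]},
$$

which is global δIOS. Now start both trajectories at $0$, with $u_a$ the indicator function of $[0,T]$ and $u_b=0$. As $T\to+\infty$,

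$$
\Delta y(2T)=\arctan\frac{T}{1+\ln2+2T}\to\arctan\frac12,
$$

while $\|\Delta u\|_{w,2T}\le w(T)\to0$ for every memory kernel. So FM fails. ∎
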